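# Provable Benefit of Restarts: GD Fits the Heavy-Tailed Softmax Unigram Model in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

On the softmax unigram model with Zipfian frequencies over $d$ tokens, Yadav, Xie, Wang and Li (2025) proved that SignGD reaches a fixed accuracy in polylogarithmically many iterations, while gradient descent (GD) with a fixed step size needs nearly $d$. We ask how far their lower bound extends when the step size may vary. We construct a predetermined schedule of positive step sizes with which plain GD reaches any inverse-polynomial loss in $\operatorname{polylog}(d)$ iterations. The exponential separation therefore does not survive arbitrary scheduling. We also show what a fast schedule must do. Among schedules made of $r$ nonincreasing runs, the optimal iteration count is $(d^{1/r}\log d)^{\Theta(1)}$, uniformly in $r$. In particular, $\Theta(\log d/\log\log d)$ learning-rate restarts are necessary and sufficient for polylogarithmic convergence.

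## 1 Introduction

Heavy-tailed token frequencies are a leading explanation for the advantage of Adam and sign-based methods over GD in language modeling (Kunstner et al., 2024). Yadav et al. (2025) made this explanation rigorous on the softmax unigram model. SignGD reaches loss $\epsilon$ there in $\widetilde O((\log d)^2/\epsilon)$ iterations. For small fixed $\epsilon$, GD with a constant step size $\eta<d/2$ needs $\Omega_\epsilon(\eta^{-1}d^{1-O(\epsilon)}\log d)$.

Their lower bound leaves room for large steps, but large steps look unusable. Rare tokens are learned only once the step sizes sum to nearly $d$, and steps much larger than $\log d$ are unstable at the solution. The Hessian at the solution has condition number $\Theta(d)$ on the complement of its kernel, and it has eigenvalues at every intermediate scale. One would expect a schedule to improve the exponent of $d$ and do no more. This suggests the following question:

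> *Does GD need polynomially many iterations on the softmax unigram model under every schedule of positive step sizes?*

The answer is no. A very large step can temporarily remove all the learned tokens from the softmax while preserving what they have learned. In their absence, rarer tokens can be trained with large steps. The learned tokens can then be brought back in a few iterations. Repeating this cycle learns the whole vocabulary. Our contributions are as follows.

1. In Section 4.1, we prove a lower bound for every positive schedule in terms of its number $r$ of nonincreasing runs (Theorem 4.1). For fixed $r$, GD needs $d^{1/(2r)-o(1)}$ iterations, however large the steps are.
2. In Section 4.2, we give our main result: a positive schedule with which GD converges in $\operatorname{polylog}(d)$ iterations (Theorem 4.2). It uses no momentum, weight decay, normalization or preconditioning.
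3. In Section 4.3, we combine the two bounds to determine the complexity for every $r$, up to absolute constants in the exponent (Corollary 4.3).

These are results about iteration complexity. Section 5 explains why the schedule is not a practical training method.

## 2 Related Work

**GD and sign descent under Zipf's law.** The closest work is Yadav et al. (2025), whose objective and initialization we use unchanged. Kunstner and Bach (2025) derive scaling laws for a quadratic bigram model. Benhaim et al. (2026) treat the cross-entropy bigram model and find the exact asymptotic loss of GD with a locally stable constant step size. They use the fact that, given the softmax normalizer, gradient flow can be solved for $e^{-\theta_k}$ in closed form. Our inequality (8) is a discrete counterpart of that formula. All of these works find a polynomial dependence on $d$ for GD.

**Step-size schedules.** Warm restarts were popularized by Loshchilov and Hutter (2017). On smooth strongly convex functions with condition number $\kappa$, the silver schedule needs about $\kappa^{0.79}$ iterations (Altschuler and Parrilo, 2023). Its exponent is optimal in the worst case among predetermined schedules (Liu and Ye, 2026; Jeong and Hong, 2026). Cyclical and multiscale schedules can be much faster when the spectrum consists of a few well-separated clusters (Oymak, 2021; Goujaud et al., 2021; Kelner et al., 2021). Our problem has no such gaps, since the nonzero Hessian eigenvalues at the solution interlace the token frequencies.

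**Large steps on cross-entropy.** Large steps accelerate logistic regression on separable data, with or without a small regularizer (Wu et al., 2024, 2025). On non-separable data they can lead to cycles (Meng et al., 2024). Tyurin (2025) and Musat and Boumal (2026) analyze very large steps by comparing GD with its hard-max limit. We use a comparison of the same kind, with the softmax restricted to a changing set of tokens. Our objective is non-separable, so every logit must end at the correct finite value.

## 3 The Softmax Unigram Model with a Step-Size Schedule

Let $H=\sum_{j=1}^d 1/j$, so that $\log d\le H\le 1+\log d$, and let $p_k=1/(kH)$. The objective is

$$
f(\theta)=\mathrm{KL}\big(p\,\|\,\operatorname{softmax}(\theta)\big),\qquad \min f=0 .
$$

A *schedule* is a finite sequence $\eta_0,\dots,\eta_{T-1}$ of positive numbers. GD with this schedule is

$$
\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta_t(p-q_t),\qquad q_t=\operatorname{softmax}(\theta_t).
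$$

We call $S_t=\sum_{s<t}\eta_s$ the elapsed *time*, as distinct from the iteration count $t$. The update gives

$$
\sum_k\theta_{t,k}=0,\qquad -S_t\le\theta_{t,k}\le S_tp_k. \tag{1}
$$

**Definition 3.1 (Runs).** A schedule *has $r$ runs* if it is a concatenation of at most $r$ nonincreasing sequences. Equivalently, the step size increases, or *restarts*, at most $r-1$ times. Let $T_r(d,\epsilon)$ be the least length of a schedule with $r$ runs for which $f(\theta_T)\le\epsilon$.

GD commutes with permutations of the vocabulary. A schedule therefore performs identically under every relabeling of the tokens, and it needs no information about which tokens are frequent.

## 4 Softmax Unigram Analysis with Restarts

### 4.1 Failure of Few Restarts: The Growth Bottleneck

Write $\log_+u=\max\{\log u,0\}$.

**Theorem 4.1 (Lower bound for every schedule).** For all sufficiently large $d$, every schedule of length $T\ge1$ with $r$ runs satisfies

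$$
f(\theta_T)\ \ge\ \frac1{2H}\,\log_+^2\!\left(\frac{d}{8H\,(64T^2H^3)^r}\right).
$$

The theorem concerns only the realized step sizes, so it also covers adaptive rules for choosing them.

The proof is in Appendix C.1. Learning the tail takes time $d^{1-o(1)}$, and we show that a single run can multiply the elapsed time by at most $\widetilde O(T^2)$. Faster growth spreads the tail logits over more than $T$ widely separated heights. An iteration can appreciably lower only the highest of these, so the remaining iterations cannot repair the damage.

### 4.2 Success of GD with Restarts

**Theorem 4.2 (GD upper bound).** For all sufficiently large $d$ and every integer $\Lambda$ with $100\log d\le\Lambda\le d^{1/60}$, there is a schedule of length $T\le\Lambda^{172}$, with at most $3\log d/\log\Lambda$ runs, for which

$$
f(\theta_T)\le e^{-\Lambda/3}.
$$

The schedule depends only on $d$ and $\Lambda$.

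Taking $\Lambda=\lceil100\log(d/\epsilon)\rceil$ gives loss at most $\epsilon$ in $\operatorname{polylog}(d/\epsilon)$ iterations, for all $\exp(-d^{1/61})\le\epsilon\le1$. The proof is in Appendices A and B. It rests on three observations.

**A large step stores the learned tokens.** Suppose a range of tokens has $q_k=\alpha p_k$ for a common $\alpha>1$. A step of size $\eta$ lowers their logits by $\eta(\alpha-1)p_k$. A token with negligible probability rises at rate $p_k$ per unit time. Hence all these tokens are due back at their old logits after the *same* time $\eta(\alpha-1)$. In the meantime they contribute almost no curvature, and rarer tokens can be trained with large steps.

**Geometric decay retrieves them.** When time $\tau$ remains, a stored token lies $p_k\tau$ below its old logit. Only tokens with $p_k$ at most about $1/\tau$ are visible, so a step proportional to $\tau$ is stable. The tokens return from the rarest to the most frequent, over logarithmically many scales of $\tau$.

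**A few frequent tokens can control the normalizer.** The returning tokens change the softmax normalizer, which would destroy the precise proportionality needed for the next large step. We therefore reserve the most frequent tokens as *control tokens*. One of them is timed to arrive at each retrieval step, with exactly the logit that holds the normalizer at a prescribed value. The errors of the returning tokens then contract exponentially. A final cycle puts the control tokens in their correct positions.

### 4.3 The Tradeoff between Restarts and Iterations

**Corollary 4.3 (Complexity with $r$ runs).** For all sufficiently large $d$, every $r\ge1$ and every $\epsilon\in[1/d,1]$,

$$
\big(d^{1/r}\log d\big)^{1/21}\ \le\ T_r(d,\epsilon)\ \le\ \big(d^{1/r}\log d\big)^{516}.
$$

Moreover, $T_r(d,\epsilon)\ge \log d/(10\log\log d)$ for every $r$.

The proof is in Appendix C.2. GD can thus converge in $d^{o(1)}$ iterations exactly when $r\to\infty$, and in $\operatorname{polylog}(d)$ iterations exactly when $r=\Omega(\log d/\log\log d)$. The polynomial-versus-polylogarithmic separation from SignGD holds for every bounded number of restarts, and it fails once that number tends to infinity.

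## 5 Challenges in Making the Schedule Practical

We have not optimized the exponents, and the hypothesis of Theorem 4.2 requires $d$ far beyond any real vocabulary. The schedule is computed in advance from the exact Zipf law, and it relies on accurate gradients. Its intermediate losses can be very large. By contrast, the SignGD guarantee of Yadav et al. (2025) uses a single step size and has a much smaller polylogarithmic factor. Our results are therefore consistent with the empirical advantage of sign-based methods.

## 6 Conclusion and Future Direction

On the Zipfian softmax unigram model, the direction of the GD update does not by itself force polynomially slow learning. The best iteration count is governed by how often the step size may increase.

Any stronger lower bound for GD must use an additional restriction, such as gradient noise, uncertainty about the frequencies, or a cap on the intermediate loss. It remains open which of these restores a polynomial lower bound for all schedules. The exact exponent for each fixed $r$ is also not determined here.

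## Appendix A: Constants and Ideal Steps

In Appendices A and B, $d$ is sufficiently large and $\Lambda$ is as in Theorem 4.2. We suppress iteration indices, so $\theta_k$ is the current logit of token $k$. Set

$$
A=\Lambda^2,\quad N=\Lambda^7,\quad m=\Lambda^8,\quad B=\Lambda^{10},\quad M=\Lambda^{26},\quad L_0=M^2,
$$

$$
v=e^{-\Lambda/2},\qquad \bar p_k=p_k+v,\qquad \delta_k=p_k-p_{k+1}=\frac{p_k}{k+1}.
$$

Tokens $k\le M$ are *control tokens*, and tokens $k>M$ form the *bulk*. The small offset $v$ will let the final cycle shift all bulk logits by a common amount. We use the following consequences of the hypotheses freely:

$$
H\le\frac{\Lambda}{50},\qquad 4L_0H\le d,\qquad p_d\ge d^{-2}\ge e^{-\Lambda/50},\qquad \bar p_k\le\tfrac32p_k,\qquad \sum_{k>M}\bar p_k\le1-\frac1H .
$$

An *ideal step* with size $\eta>0$ and *active set* $\mathcal I$ is the map $\theta\mapsto\theta+\eta(p-q)$, where

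$$
Z=\sum_{j\in\mathcal I}e^{\theta_j},\qquad q_k=e^{\theta_k}/Z\ \text{ for }k\in\mathcal I,\qquad q_k=0\ \text{ otherwise}.
$$

The step is *valid* if $\theta_j\le\log Z-B$ for all $j\notin\mathcal I$. It is *stable* if $|\mathcal I|=1$ or $\eta\max_kq_k\le1$. Ideal trajectories from the origin satisfy (1).

Suppose tokens $k$ and $k+1$ are both active or both inactive. By the mean value theorem, $q_k-q_{k+1}=\xi(\theta_k-\theta_{k+1})$ for some $\xi$ between $q_k$ and $q_{k+1}$. The new logits $\theta'$ therefore satisfy

$$
|\theta'_k-\theta'_{k+1}|\le\max\{1,\eta q_k,\eta q_{k+1}\}\,|\theta_k-\theta_{k+1}|+\eta\delta_k. \tag{2}
$$

**Lemma A.1 (GD follows valid ideal steps).** Consider a trajectory from the origin consisting of at most $e^\Lambda$ valid ideal steps, each of size at most $e^\Lambda$. Suppose at most $\Lambda^9/2$ of the steps are not stable. Then GD with the same step sizes stays within Euclidean distance $e^{-B/4}$ of this trajectory.

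*Proof.* Suppose the current distance is at most $1/4$, and let $\Phi$ be the next ideal step map. At the GD iterate, the tokens outside $\mathcal I$ have total softmax mass at most $de^{1/2-B}$. So the GD update differs from $\Phi$ at that point by at most $2\eta de^{1/2-B}\le e^{2\Lambda-B}$.

The Jacobian of $\Phi$ is $I-\eta(\operatorname{diag}q-qq^\top)$, and

$$
0\preceq\operatorname{diag}q-qq^\top\preceq(\max_k q_k)I .
$$

Its norm is always at most $e^\Lambda$. If $|\mathcal I|=1$, it is the identity. On the segment between the two iterates, each $q_k$ is at most $e^{1/2}<2$ times its ideal value. The norm on that segment is thus at most $1$ for every stable step.

The product of all the amplification factors is at most $e^{\Lambda\cdot\Lambda^9/2}=e^{B/2}$. By induction, the distance never exceeds $e^\Lambda e^{2\Lambda-B}e^{B/2}\le e^{-B/4}$. ∎

## Appendix B: Proof of the GD Upper Bound

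We build an ideal trajectory in cycles. The following invariant holds between cycles.

**Definition B.1 (Ready state).** Let $\Lambda^2M\le K\le d$, and let $\theta$ be reached from the origin by ideal steps of total size $S$. Put $x_k=e^{\theta_k-L}/\bar p_k$. We call $\theta$ *$(K,L)$-ready* if $S\le8L_0HK$ and:

- **(I1)** $\theta_k\ge0$ and $x_k\le1$ for $k>M$, and $x_k\ge1-e^{-\Lambda}$ for $M<k\le K$.
- **(I2)** $|\theta_k-\theta_{k+1}|\le S\delta_k$ for $K<k<d$.
- **(I3)** $\theta_k\le L-2B$ for $k\le M$, and $\theta_k\ge L-KH$ for $2\le k\le M$.

A *starting state* is either a $(K,L)$-ready state with $0.9L_0\le L\le L_0$, or the origin. For the origin we set $K=M$, $L=L_0$ and $S=0$.

Each cycle has a prescribed duration $W$, which will be the sum of its step sizes. Let $\tau$ be the time remaining in the cycle, and define the *projected logits*

$$
y_k=\theta_k+p_k\tau .
$$

An ideal step changes $y_k$ by $-\eta q_k$. Thus $y_k$ never increases, and it is constant while $k$ is inactive. By (1),

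$$
\sum_k y_k=\tau. \tag{3}
$$

A cycle has four stages: a jump, placement of the control tokens, leveling of the tail, and retrieval. The final cycle uses only the first two.

### B.1 Stages 1 and 2: Jump and Placement

From a ready state, the *jump* is one step with the bulk as active set and with size

$$
\eta_J=W\sum_{k>M}\bar p_kx_k .
$$

By (I1) and $K\ge\Lambda^2M$, the sum lies in $[1/H,1-1/H]$. Hence $\log Z\ge L-\log H$, and the jump is valid by (I3). From the origin, the jump has all tokens active and size $\eta_J=W/(2H)$. In both cases $W/(2H)\le\eta_J<W$.

Let $y^J$ denote the projected logits after the jump. From the origin, $y^J_k=W(p_k-p_d/2)$. From a ready state, every bulk token has $\eta_Jq_k=W\bar p_kx_k$, so

$$
y_k^J=\theta_k+W(p_k-\bar p_kx_k)=L-Wv+\log(\bar p_kx_k)+W\bar p_k(1-x_k). \tag{4}
$$

Given targets $z_1,\dots,z_M$, the *placement* stage takes $M$ steps. The $k$-th has active set $\{k\}$ and size $h_k=y_k^J-z_k$. Afterwards $y_k=z_k$ for $k\le M$ and $y_k=y_k^J$ for $k>M$. By (3), the remaining time is

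$$
\tau_2=\sum_{k\le M}z_k+\sum_{k>M}y_k^J. \tag{5}
$$

**Lemma B.2 (Placement).** Jump from a starting state with $W\ge4L_0H\Lambda^2K$. Then $y_k^J>0$ for $k\le M$. Suppose further that

$$
z_k\le z_{k+1}+4KH\ \ (k<M),\qquad z_M\le L+2KH,\qquad z_k-p_k\tau_2\le L\ \ (k\le M).
$$

Then $h_1>\dots>h_M>0$, and all placement steps are valid.

*Proof.* We first show that, just after the jump,

$$
\theta_k\ge\max\Big\{L,\ \max_{j>k}\theta_j\Big\}+6KH\qquad(k\le M). \tag{6}
$$

We have $\eta_J\ge2L_0\Lambda^2K\ge5000L_0H^2K$. Since $\delta_k\ge1/(2L_0H)$ for $k\le M$, this gives $\eta_J\delta_k\ge2500KH$. It also gives $\eta_J\delta_1\ge2500L_0KH$.

In a ready state all logits are at most $L$. After the jump, the maximum in (6) is therefore at most $L+\eta_Jp_{k+1}$, while token $k$ has gained $\eta_Jp_k$. For $k\ge2$, that token started at or above $L-KH$. Token 1 started at or above $-S\ge L-9L_0KH$. This proves (6) for a ready state.

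From the origin, the new logits are $\eta_J(p_k-1/d)$. Consecutive ones differ by $\eta_J\delta_k$, and those with $k\le M$ are at least $\eta_J/(2MH)\ge2500L_0H$. So (6) holds here too.

Since $\tau>0$ after the jump and $p$ is decreasing, (6) also holds with $y^J$ in place of $\theta$. It follows that $y^J_k>0$, that $h_k-h_{k+1}\ge2KH$, and that $h_M\ge4KH$.

Until its own step, token $k$ rises faster than every later token, so (6) persists for it. At its step, each token $j<k$ has logit $z_j-p_j\tau\le z_j-p_j\tau_2\le L$. The step is valid because $6KH\ge B$. ∎

### B.2 Stage 3: Leveling the Tail

In Sections B.2–B.4, fix a starting state and an integer $K'\le d$ with $\Lambda^2\le K'/K\le\Lambda^4$. Set

$$
W=4L_0HK',\qquad\text{so that}\quad S\le W\le d^2 .
$$

After the jump,

$$
\begin{aligned}
1/d&\le y_k^J\le2Wp_k&&(k>M),\\
y_k^J&\ge L-\Lambda&&(M<k\le K'),\\
y_k^J&\le L&&(M<k\le K).
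\end{aligned}\tag{7}
$$

To see this, note first that (1) gives $y_k^J\le(S+W)p_k$. For a ready state, (4) gives $y_k^J\ge L-\Lambda$ if $x_k\ge1/2$. If $x_k<1/2$, then (4) and $\theta_k\ge0$ give $y^J_k\ge Wp_k/4=L_0K'/k$. This last bound also holds from the origin. Both lower bounds in (7) follow. The third line follows from (4) and $1-x_k\le e^{-\Lambda}$, and it is vacuous for the origin.

Define

$$
\ell=L-3A,\qquad V(a)=\sum_{k>M}(y_k^J-a)_+ .
$$

We will choose the targets so that $\tau_2=V(\ell)$. Note that $V(\ell)\le W-\eta_J$, by (3) and the positivity of all the $y_k^J$.

We first define the *bulk* trajectory in Stages 3 and 4, starting from $y_k=y_k^J$ at $\tau=V(\ell)$. This definition does not involve the targets. Section B.4 then chooses targets that realize it.

In Stage 3 the active set is the bulk. Let $a$ be the largest bulk logit, and let $q_{\max}=e^a/Z$. Take steps of size $\eta_s=K/\Lambda^{114}$ until the first iterate at which

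$$
a\le\ell+A\quad\text{and}\quad q_{\max}\le2p_K .
$$

Call this the *stopping iterate*, and let $a_*$ be the value of $a$ there. Then take one *extra step*, of size $\tau/N$. Let $\tau_3$ be the time remaining after it.

**Lemma B.3 (Leveling).** The stopping iterate exists, and $\ell<a_*\le\ell+A$. Every step of Stage 3 is stable and starts with $a\ge a_*$. The extra step has size at most $KH/2$, and $\tau_3\ge AK'/2$. At the end of the stage, every bulk token satisfies

$$
\theta_k\le a_*+1,\qquad e^{-y_k}\le e^{-y_k^J}+\frac2{p_k}e^{-a_*-p_k\tau_3}.
$$

*Proof.* **The top logit stays above $\ell$.** Since $q$ sums to one on the bulk,

$$
\sum_{k>M}(y_k^J-y_k)=V(\ell)-\tau .
$$

Each summand is nonnegative, and $y_k\le a+p_k\tau$. For $\tau\ge0$, each summand is therefore at least $(y_k^J-a)_+-p_k\tau$. Using $\sum_{k>M}p_k\le1-1/H$, we obtain

$$
\tau\le H\big(V(\ell)-V(a)\big).
$$

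Hence $a>\ell$ whenever $\tau>0$. By (7) and $\ell\ge L_0/2$, at most $16K'$ bulk tokens have $y_k^J>\ell$. So $a\le\ell+A$ implies $\tau\le16HAK'$.

**Steps of size $\eta_s$ are stable while $\tau\ge AK'/2$.** In this range, the tokens $M<k\le K$ satisfy

$$
\theta_k\le L-p_K\tau\le L-\frac{A\Lambda^2}{2H}<\ell .
$$

The top logit thus belongs to a token $k>K$. For all such tokens, the jump had $\eta_Jq_k\le2Wp_K$, and the bulk is inactive in Stage 2. Assume inductively that the earlier steps of Stage 3 were stable. Then (I2) and (2) give, for $K<k<d$,

$$
|\theta_k-\theta_{k+1}|\le(2Wp_KS+W)\delta_k\le\frac{4(Wp_K)^2}{K}\le\frac{\Lambda^{113}}K ,
$$

where we used $1\le Wp_K\le4\Lambda^{56}$. As $d\ge2K$, at least $K/\Lambda^{113}$ tokens have logit at least $a-1$. Consequently $q_{\max}\le e\Lambda^{113}/K\le1/\eta_s$.

**The top logit reaches $\ell+A$.** Consider a stable step that starts with $a\ge b$. It multiplies $e^{-y_k}$ by $e^{\eta q_k}\le1+2\eta q_k$. Since $Z\ge e^b$, it increases $e^{-y_k}$ by at most

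$$
2\eta e^{-b-p_k\tau}\le2e^{-b}\int_{\tau-\eta}^{\tau}e^{-p_ku}\,du .
$$

If all steps of the stage so far were of this kind, summing gives

$$
e^{-y_k}\le e^{-y_k^J}+\frac2{p_k}e^{-b-p_k\tau}. \tag{8}
$$

Take $b=\ell+A$ and $\tau\ge0$. Then (8) implies

$$
y_k^J-y_k\le\log\big(1+e^{y_k^J-b+\Lambda}\big)\le(y_k^J-b+2\Lambda)_++e^{-\Lambda}.
$$

Summing over the bulk and using (7),

$$
\tau\ge V(\ell)-V(\ell+A-2\Lambda)-1\ge(A-2\Lambda)(K'-M)-1\ge0.8AK'.
$$

Each step consumes the fixed time $\eta_s\le K$. By induction, we reach a first iterate with $a\le\ell+A$, and it has $\tau\ge0.8AK'$.

**The stopping iterate is reached.** From then on, consider a step with $q_{\max}>2p_K$ and $\tau\ge0.7AK'$. By stability, the map $u\mapsto u-\eta_se^u/Z$ is nondecreasing for $u\le a$. Every token $k>K$ therefore ends the step with logit at most

$$
a-\eta_sq_{\max}+\eta_sp_K\le a-\eta_sp_K .
$$

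The new top logit again belongs to such a token. So $a$ falls at rate at least $p_K$ per unit time. Since $a>\ell$, this continues for time less than $AKH\le0.1AK'$.

The stopping iterate therefore exists and has $0.7AK'\le\tau\le16HAK'$. Also, $a_*$ is the smallest value of $a$ so far.

At that iterate, $p_K\tau\le16\Lambda^6\le N/2$. The extra step thus has size at most $1/(2p_K)=KH/2$, is stable, and leaves $\tau_3\ge AK'/2$. It raises the tokens $k>K$ by at most $1/2$, and the other bulk tokens stay below $\ell$. Finally, apply (8) with $b=a_*$. ∎

### B.3 Stage 4: Retrieval

Set $L'=a_*+\Lambda$, so that $L-3A\le L'\le L-A$. Take steps of size $\eta=\tau/N$ while $\tau>MH/2$, and then one last step of size $\eta=\tau$. The number of steps is $n\le N\log W+2\le m$, and each has size at most $KH/2$.

In these steps the bulk is updated with the prescribed normalizer

$$
Z=e^{L'+v\tau}. \tag{9}
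$$

For this stage, write $x_k=q_k/\bar p_k=e^{\theta_k-L'-v\tau}/\bar p_k$. A step then acts on each bulk token separately, by the Ricker map

$$
x_k'=x_k\exp\big(\eta\bar p_k(1-x_k)\big).
$$

**Lemma B.4 (Retrieval).** Throughout Stage 4, $x_k\le1$ for all $k>M$. At the end, (I1) and (I2) hold with $K'$, $L'$ and $S+W$ in place of $K$, $L$ and $S$.

*Proof.* Initially $x_k\le e^{1-\Lambda}/p_d\le1$, by Lemma B.3. If $x_k\le1$ and $\eta\bar p_k\le1$, then $x_k'\le x_ke^{1-x_k}\le1$.

If instead $\eta\bar p_k>1$, then $k\le K$ and the step is not the last one. Thus $\eta=\tau/N$ and $p_k\tau>N/2$. By (7), the new logit is at most

$$
L-p_k(\tau-\eta)\le L-N/4\le L'-\Lambda .
$$

So $x'_k\le1$ in this case too.

For $x\in[0,1]$ and $c\ge0$, convexity gives $e^{-c(1-x)}\le x+(1-x)e^{-c}$. Hence every step satisfies

$$
\frac1{x_k'}-1\le e^{-\eta\bar p_k}\Big(\frac1{x_k}-1\Big).
$$

At the start of the stage, $e^{-\bar p_k\tau_3}/x_k=\bar p_ke^{L'-y_k}$. Combining this with Lemma B.3, the final values satisfy

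$$
\frac1{x_k}-1\le\bar p_ke^{L'-y_k^J}+3e^{\Lambda-p_k\tau_3}. \tag{10}
$$

For $M<k\le K'$ we have $L'-y_k^J\le\Lambda-A$ and $p_k\tau_3\ge A/(2H)\ge25\Lambda$. So (10) gives $x_k\ge1-e^{-\Lambda}$. For every bulk token, (10) and (7) give

$$
e^{-\theta_k}=\frac{e^{-L'}}{\bar p_kx_k}\le e^{-y_k^J}+\frac{4e^{\Lambda-L'}}{\bar p_k}\le e^{-1/d}+e^{-L_0/2}\le1 .
$$

This proves (I1).

For (I2), consider tokens $k>K'$. In a ready starting state they have $\theta_k\le Sp_k\le8L_0/\Lambda^2$, so the jump has $\eta_Jq_k=We^{\theta_k-L}\le1$. At the origin, the differences before the jump vanish. In Stages 2, 3 and 4, these tokens always have $\eta q_k\le1$. By (2), the cycle therefore adds at most $W\delta_k$ to $|\theta_k-\theta_{k+1}|$. ∎

### B.4 Realizing the Normalizer

**Lemma B.5 (One cycle).** There is a sequence of valid ideal steps from the starting state to a $(K',L')$-ready state, where $L-3A\le L'\le L$. It has at most $\Lambda^{171}$ steps and five runs. Each step has size at most $d^2$, and at most $m+1$ steps are not stable.

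*Proof.* At the start of the $j$-th step of Stage 4, let $\sigma_j$ be the remaining time and let

$$
\mu_j=1-\sum_{k>M}\bar p_kx_k .
$$

By Lemma B.4, $\mu_j\in[1/H,1]$. Choose the targets

$$
\begin{aligned}
z_{m+j}&=L'+v\sigma_j+\log\mu_j+p_{m+j}\sigma_j&&(1\le j\le n),\\
z_k&=L'-2B&&(\text{all other }2\le k\le M),\\
z_1&=-\sum_{k=2}^Mz_k-\sum_{k>M}\min\{y_k^J,\ell\}.
\end{aligned}
$$

By (5), $\tau_2=V(\ell)$, as required.

Let the active set of the $j$-th step of Stage 4 be the bulk together with token $m+j$. That token has been inactive since its placement, so its logit is then $L'+v\sigma_j+\log\mu_j$. The normalizer is therefore exactly (9), and the bulk follows the trajectory defined above.

We claim that, from the end of Stage 2 on, every control token has logit at most $L'-2B$, except for token $m+j$ at the start of the $j$-th step of Stage 4.

For $k\ge2$ we have $z_k\ge L'-2B>0$, and so $z_1<0$. For tokens not used in Stage 4, the claim follows from $\theta_k\le z_k$.

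Now consider token $m+j$. The step just before its use has size at least $MH/(2N)$. For $j=1$, this is the extra step of Stage 3. At every iterate between its placement and its use, the token's logit is thus at most

$$
L'+1-p_{2m}\frac{MH}{2N}=L'+1-\frac{M}{4mN}\le L'-2B .
$$

Its own step has $\eta\ge\sigma_j/N$ and $\sigma_j\ge MH/4$. After that step, its projected logit is

$$
z_{m+j}-\eta\mu_j\le L'+1+\frac{\sigma_j}{mH}-\frac{\sigma_j}{NH}\le L'+1-\frac M{8N}\le L'-2B .
$$

This proves the claim.

Stages 3 and 4 have $\log Z\ge L'-\Lambda$, so the claim makes their steps valid. For Stage 2, note that $p_{m+j}\sigma_j\le\sigma_j/N\le KH/2$. Hence $|z_k-L|\le2KH$ for all $k\ge2$, and $z_1<0<z_2$. The claim also gives $z_k-p_k\tau_2\le L$. Lemma B.2 therefore applies.

At the end of the cycle, each token $2\le k\le M$ has logit at least $L'-2B-KH/2\ge L'-K'H$. With the claim, this gives (I3). Lemma B.4 gives (I1) and (I2), and $S+W\le8L_0HK'$. So the final state is $(K',L')$-ready.

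The number of steps is at most $2+M+m+W/\eta_s\le\Lambda^{171}$. Their sizes are positive and sum to $W\le d^2$. Only the jump and the steps of Stage 4 can fail to be stable. The five runs are the jump, the placement steps, the steps of size $\eta_s$, the steps of size $\tau/N$, and the last step. ∎

### B.5 Proof of Theorem 4.2

Let $R=\lfloor\log(d/M)/(2\log\Lambda)\rfloor$, so that $1\le R\le\Lambda/100$. Put $K_i=M\Lambda^{2i}$ for $i<R$, and $K_R=d$. Consecutive ratios lie in $[\Lambda^2,\Lambda^4]$.

Starting at the origin, apply Lemma B.5 along these scales. All the levels stay in $[L_0-3AR,L_0]\subset[0.9L_0,L_0]$. After $R$ cycles we have a $(d,L)$-ready state. Let $x_k$ refer to this state.

The final cycle consists of a jump and a placement stage, with

$$
W=\frac{dL+\sum_{k\le M}\log p_k+\sum_{k>M}\log(\bar p_kx_k)}{dv-\sum_{k>M}\bar p_k(1-x_k)},\qquad z_k=L-Wv+\log p_k .
$$

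By (I1), the numerator lies in $[dL/2,dL]$ and the denominator lies in $[dv/2,dv]$. Hence

$$
4L_0H\Lambda^2d\le\tfrac14L_0e^{\Lambda/2}\le W\le2L_0e^{\Lambda/2}\le e^\Lambda .
$$

By (4) and (5), this choice of $W$ gives $\tau_2=0$. Also $z_k\le L$ and $z_k\le z_{k+1}+1$. Lemma B.2 shows that the placement steps are positive, decreasing and valid.

At the end $\tau=0$, so $\theta=y$. The control tokens have logits exactly $L-Wv+\log p_k$. For the bulk, (4) gives

$$
\big|\theta_k-(L-Wv)-\log p_k\big|\le\frac v{p_d}+2e^{-\Lambda}+We^{-\Lambda}\le d^2e^{-\Lambda/2}.
$$

The whole ideal trajectory has at most $R\Lambda^{171}+M+1\le\Lambda^{172}$ steps and at most $5R+2\le3\log d/\log\Lambda$ runs. Every step has size at most $e^\Lambda$, and at most $R(m+1)+1\le\Lambda^9/2$ steps are not stable. The construction used only $d$ and $\Lambda$.

By Lemma A.1, GD with these step sizes ends within $\ell_\infty$ distance $\rho=2d^2e^{-\Lambda/2}$ of a constant shift of $\log p$. Then $\log(p_k/q_{T,k})\le2\rho$ for every $k$, and so

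$$
f(\theta_T)\le4d^2e^{-\Lambda/2}\le e^{-\Lambda/3}.\qquad∎
$$

## Appendix C: Proofs of the Lower Bound and the Tradeoff

### C.1 Proof of Theorem 4.1

We return to the true GD iterates. As Yadav et al. (2025) observe, (1) and the AM–GM inequality give $\sum_ke^{\theta_{t,k}}\ge d$. Consequently

$$
q_{t,k}\le e/d\qquad\text{whenever }k\ge S_t. \tag{11}
$$

**Lemma C.1 (The tail takes time).** Every schedule satisfies

$$
f(\theta_T)\ge\frac1{2H}\log_+^2\frac{d}{8H(S_T+1)} .
$$

*Proof.* Let $b=\lfloor S_T\rfloor+1$ and $D=d/(8H)$. We may assume $b\le D$. The loss is the sum of the nonnegative terms $p_k\log(p_k/q_{T,k})-p_k+q_{T,k}$. For $k\ge b$, (11) shows that the $k$-th term is at least $p_k\log(D/k)$. Thus

$$
f(\theta_T)\ge\frac1H\sum_{b\le k\le D}\frac{\log(D/k)}k\ge\frac1H\int_b^D\frac{\log(D/u)}u\,du=\frac{\log^2(D/b)}{2H}.\qquad∎
$$

**Lemma C.2 (Growth within one run).** Suppose a nonincreasing run begins at iteration $t_0$ and its steps sum to $\Sigma$. Let $b=\lfloor S_{t_0}\rfloor+1$. If $d\ge36T^2Hb$ and $\Sigma\ge60T^2H^3b$, then $f(\theta_T)\ge H$, whatever the later positive steps are.

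*Proof.* Write $\theta_{t,k}=S_tp_k-U_{t,k}$, where $U_{t,k}=\sum_{s<t}\eta_sq_{s,k}\ge0$. We have $\sum_kU_{t_0,k}=S_{t_0}<b$. For each $1\le j\le T$, we can therefore choose a token

$$
k_j\in\big((2j-1)b,\ 2jb\big]\quad\text{with}\quad U_{t_0,k_j}\le1 .
$$

We show by induction on $0\le j\le T-t_0$ that $q_{t_0+j,k}\le3/d$ for all $k>(2j+1)b$. The case $j=0$ follows from (11).

Let $j\ge1$ and $t=t_0+j$. By the induction hypothesis, token $k_j$ had probability at most $3/d$ at iterations $t_0,\dots,t-1$. Hence $U_{t,k_j}\le1+3S_t/d$. For $k>(2j+1)b$,

$$
\theta_{t,k_j}-\theta_{t,k}\ge\frac{S_t}{bH}\Big(\frac1{2j}-\frac1{2j+1}\Big)-1-\frac{3S_t}d\ge\frac{S_t}{12j^2bH}-1 .
$$

The run is nonincreasing and has length at most $T$, so $S_t\ge j\Sigma/T$. This also holds if the run has already ended, since then $S_t\ge\Sigma$. Thus $S_t/j^2\ge\Sigma/T^2$, and the gap above is at least $5H^2-1\ge4H^2$. It follows that $q_{t,k}\le e^{-4H^2}\le3/d$, which completes the induction.

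At $j=T-t_0\ge1$, this gives $q_{T,k}\le e^{-4H^2}$ for all $k>d/2$. These tokens have total target mass at least $1/(2H)$, so the cross-entropy is at least $2H$. The entropy of $p$ is at most $\log d\le H$. Hence $f(\theta_T)\ge H$. ∎

*Proof of Theorem 4.1.* Let $\Gamma=64T^2H^3$. The theorem is immediate if $\Gamma^r>d$ or $f(\theta_T)\ge H$, so assume neither holds.

We claim that the elapsed time $S$ after $i\le r$ runs satisfies $1+S\le\Gamma^i$. This is true for $i=0$. If it holds for some $i<r$, the next run has $b\le\Gamma^i$ and $36T^2Hb\le\Gamma^{i+1}\le d$. Lemma C.2 then forces its sum to be less than $60T^2H^3\Gamma^i$, which proves the claim for $i+1$.

Thus $1+S_T\le\Gamma^r$, and Lemma C.1 gives the theorem. ∎

### C.2 Proof of Corollary 4.3

**Lower bounds.** Suppose $f(\theta_T)\le1$. For large $d$, Lemma C.1 rules out $T=0$, and Theorem 4.1 gives

$$
r\log(64T^2H^3)\ge\log d-\log(8H)-\sqrt{2H}\ge\tfrac23\log d .
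$$

In particular,

$$
\log T\ge\frac{\log d}{3r}-2\log\log d. \tag{12}
$$

Every schedule has $T$ runs, so the first inequality also holds with $r$ replaced by $T$. This yields $T\ge\log d/(10\log\log d)$, and hence $6\log T\ge3\log\log d$. Adding this to (12),

$$
7\log T\ge\frac{\log d}{3r}+\log\log d .
$$

Therefore $T\ge(d^{1/r}\log d)^{1/21}$.

**Upper bound.** For $r\ge200$, apply Theorem 4.2 with

$$
\Lambda=\big\lceil\max\{d^{3/r},\,100\log d\}\big\rceil .
$$

For large $d$, this is at most both $d^{1/60}$ and $(d^{1/r}\log d)^3$. The resulting schedule has $r$ runs, loss at most $1/d$, and length at most $(d^{1/r}\log d)^{516}$.

For $r<200$, we use Theorem 4.1 of Yadav et al. (2025), which states that GD from the origin with constant step size $2$ satisfies $f(\theta_T)\le d/(4T)$. Taking $T=d^2\le d^{516/r}$ gives loss at most $1/d$. ∎
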